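# One Identity Suffices: Short Proofs for Regression under Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** What do selectively observed outcomes reveal about a regression function? Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] gave a necessary and sufficient condition for identifying it, and a quantitative condition under which it can be estimated. We reprove both theorems at full strength from one formula for the mean of a statistic of a censored sample. The characterization follows in a few lines, with both directions proved together. The same formula lets us estimate the discrepancy in the quantitative condition and minimize it directly, so the estimation proof never compares or covers censored distributions. As by-products, the lower bound on the observation rate is not needed and, for product classes, neither is a cover of the covariate distributions.

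## 1 Introduction

Wages are recorded only for people who work, and bids only for bidders who enter an auction. When the chance of recording an outcome depends on the outcome itself, ordinary regression can be biased. The literature following Heckman [Hec79] corrects this bias under many different sufficient conditions.

Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] allow the regressor, selection rule, covariate law, and noise law to range over an arbitrary joint class. Their main theorem characterizes the classes in which the regressor is identifiable, and a companion theorem gives a finite-sample version. Both are stated in terms of the *observed kernel*, the product of the selection probability and the outcome density. Their proofs work with the full censored distribution, and much of the effort goes into passing between the two objects. We therefore ask:

> *Can identification and estimation be read directly from the observed kernel?*

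### 1.1 Our Contributions

**Main Result (Section 4).** We give shorter, self-contained proofs of the characterization [KLMZ26, Theorem 4.1] and its finite-sample version [KLMZ26, Theorem 4.3]. Every statistic of a censored sample is a function of the covariate plus a term that vanishes when the outcome is hidden. The mean of the first term tests the covariate law, and the mean of the second tests the kernel. The probability of censoring never has to be computed.

**Implications (Section 5).** For product classes, we remove the covering number of the covariate class from the sample complexity. This can turn an infinite bound into a finite one. We also recover the reduction to density estimation in [KLMZ26], with the same constant.

**Comparison to [KLMZ26].** Numbers in the middle column refer to that paper.

| Task | Original proof | This paper |
|---|---|---|
| Characterization | Two arguments by contradiction, using Radon–Nikodym uniqueness and a four-part comparison of marginal and conditional laws | Identity (1), tested on a sign function |
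| Building candidates | A cover of shifted noise densities, extended to kernels and then censored laws, then recentered (Theorem B.1, Corollary B.2) | One triangle inequality for kernels |
| Choosing a candidate | Yatracos's theorem, followed by a transfer from total variation to discrepancy (Proposition 4.5, Lemmas 4.6 and 4.7) | Identity (1) and Hoeffding's inequality |

The original characterization proof is already elementary and rests on the same fact as ours, equivalence (2). Our gain there is to obtain that fact from a single computation. For estimation, the route itself changes.

### 1.2 Related Work

**Identification with Missing Outcomes.** The role of the observed kernel is well known in the missing-data literature. Miao, Ding, and Geng [MDG16, Section 2], for instance, define identifiability through it. Related characterizations for treatment effects are due to Cai et al. [CKMMZ25] and Qiu et al. [QKHSL26].

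**Minimum-Distance Estimation.** Our estimator adapts the method of Yatracos [Yat85, Yat89]; see also [DL01]. The sign tests and the min–max selection rule follow Mahalanabis and Štefankovič [MŠ08, Algorithm 3]. Baraud [Bar21] uses related centered tests. Sun et al. [SJKAL19] extend such tests to conditional distributions, centering them by a candidate model's conditional mean. These devices are not ours. Our observation is that they apply directly to the discrepancy of [KLMZ26], and we prove everything we need about them.

## 2 Preliminaries

*Distributions.* Lebesgue measure on $\mathbb R$ is denoted by $\nu$, or $dy$ in integrals. We use the same symbol for a noise law and a finite Borel version of its density. Total variation distance is
$$d_{\rm TV}(\mathcal D,\mathcal D')=\max_A\,\bigl(\mathcal D(A)-\mathcal D'(A)\bigr),$$
where the maximum is attained at a positive set of $\mathcal D-\mathcal D'$. For densities, it is half the $L_1$ distance.

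*Covers.* $N_\gamma(\mathbb H,d)$ is the least number of $d$-balls of radius $\gamma$ that cover $\mathbb H$.

*Concentration.* Hoeffding's inequality [Hoe63] states that the average of $n$ i.i.d. variables with values in an interval of length $b$ differs from its mean by more than $t$ with probability at most $2e^{-2nt^2/b^2}$.

## 3 Model of Regression under Selection

We use the model of [KLMZ26]. Fix a measurable space $\mathcal X$ and any class $\Theta\subseteq\mathbb F\times\mathbb S\times\mathbb D\times\mathbb Q$. A tuple $\theta=(f,s,\mathcal D,\mathcal Q)\in\Theta$ consists of:

- a measurable regressor $f:\mathcal X\to\mathbb R$;
- a measurable selector $s:\mathcal X\times\mathbb R\to[0,1]$;
- a covariate law $\mathcal D$ on $\mathcal X$;
- a noise law $\mathcal Q$ on $\mathbb R$ that has a density.

Components of $\theta'$ and $\theta^\star$ carry the corresponding prime or star.

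**Definition 1 (Censored sample).** Draw $X\sim\mathcal D$, $\xi\sim\mathcal Q$, and $U\sim{\rm Unif}(0,1)$ independently, and put $Y=f(X)+\xi$. The observation is $Z=(X,Y)$ if $U\le s(X,Y)$, and $Z=(X,\emptyset)$ otherwise. Its law is $\mathcal C_\theta$, and $\mathbb E_\theta$ denotes expectation under this model. The *observed kernel* is
$$k_\theta(x,y)=s(x,y)\,\mathcal Q(y-f(x)).$$

Note that $k_\theta\ge0$ and $\int k_\theta(x,y)\,dy\le1$ for every $x$.

**Definition 2 (Identification).** The class $\Theta$ *identifies the regressor* if some map $\psi$ satisfies $\psi(\mathcal C_\theta)=f$, $\mathcal D$-a.e., for every $\theta\in\Theta$.

## 4 Our Results

Section 4.1 proves the characterization. Section 4.2 reuses its one identity for estimation.

### 4.1 Characterization of Identifiability

> **Condition 1 (Identifiability).** If $\theta,\theta'\in\Theta$ have the same covariate law $\mathcal D$ and $\mathcal D(f\ne f')>0$, then $k_\theta\neq k_{\theta'}$ on a set of positive $(\mathcal D\otimes\nu)$-measure.

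In words, no admissible change of selector and noise can mask a change of regressor.

**Theorem 4.1 (Characterization; [KLMZ26]).** *The class $\Theta$ identifies the regressor if and only if it satisfies Condition 1.*

*Proof.* Extend functions on $\mathcal X\times\mathbb R$ by zero at $y=\emptyset$. The bounded measurable statistics $h(Z)$ are exactly the sums $a(X)+g(Z)$ with $a:\mathcal X\to\mathbb R$ and $g:\mathcal X\times\mathbb R\to\mathbb R$ bounded and measurable: take $a=h(\cdot,\emptyset)$ and $g=h-a$. Since $g(Z)=\mathbf 1\{U\le s(X,Y)\}\,g(X,Y)$, integrating out $U$ and $\xi$ gives
$$\mathbb E_\theta\bigl[a(X)+g(Z)\bigr]=\int a\,d\mathcal D+\iint g\,k_\theta\,dy\,d\mathcal D.\tag{1}$$

Thus $\mathcal C_\theta=\mathcal C_{\theta'}$ exactly when the two tuples give the same first integral for every $a$ and the same second integral for every $g$. The former says that $\mathcal D=\mathcal D'$. The latter then says that $k_\theta=k_{\theta'}$ almost everywhere, since we may take $g=\operatorname{sgn}(k_\theta-k_{\theta'})$. That is,
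$$\mathcal C_\theta=\mathcal C_{\theta'}\iff \mathcal D=\mathcal D'\ \text{ and }\ k_\theta=k_{\theta'}\quad(\mathcal D\otimes\nu)\text{-a.e.}\tag{2}$$

So Condition 1 says precisely that tuples with the same censored law have regressors that agree almost everywhere under their common covariate law. If $\psi$ exists, this holds because both regressors equal $\psi(\mathcal C_\theta)$ almost everywhere. If it holds, let $\psi(\mathcal C)$ be the regressor of any one tuple in $\Theta$ with law $\mathcal C$. ∎

### 4.2 Estimation from Finitely Many Samples

The quantitative condition uses the *discrepancy*
$$\Delta(\theta,\theta')=d_{\rm TV}(\mathcal D,\mathcal D')+\iint|k_\theta-k_{\theta'}|\,dy\,d\mathcal D.$$

> **Condition 2 (Estimation with rate $R:(0,\infty)\to(0,1)$).** For all $\theta,\theta'\in\Theta$ and $\varepsilon>0$, if $\|f-f'\|_{L_1(\mathcal D)}\ge\varepsilon$, then $\Delta(\theta,\theta')\ge R(\varepsilon)$.

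#### 4.2.1 Technical Overview: Minimizing the Discrepancy Directly

It suffices to find $\theta'\in\Theta$ with $\Delta(\theta^\star,\theta')<R(\varepsilon)$, where $\theta^\star$ generates the data. The authors of [KLMZ26] consider minimizing an empirical version of this quantity, but set the idea aside because it involves the unknown kernel.

By (1), however, the integral of that kernel against any known bounded function is the mean of an observable statistic. To obtain the $L_1$ distance we lack only the right function, $\operatorname{sgn}(k_{\theta^\star}-k_{\theta'})$. We let each candidate in a cover stand in for $\theta^\star$ inside this sign, and keep the largest answer.

#### 4.2.2 The Estimation Theorem

**Assumption 1 (Regularity).** There are constants $B,L$ and a known probability measure $\mu$ on $\mathcal X\times\mathbb R$ such that, for every $\theta\in\Theta$:

1. the law of $(X,Y)$ is at most $B\mu$, and hence $\mathcal D\le B\mu_X$ for the marginal $\mu_X$;
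2. $\|\mathcal Q(\cdot-u)-\mathcal Q(\cdot-v)\|_1\le L|u-v|$ for all $u,v\in\mathbb R$.

Put $\kappa=3+B(1+L)$ and
$$M(\gamma)=N_\gamma(\mathbb F,L_1(\mu_X))\;N_\gamma(\mathbb S,L_1(\mu))\;N_\gamma(\mathbb D,d_{\rm TV})\;N_\gamma(\mathbb Q,d_{\rm TV}).$$

**Theorem 4.2 (Finite-sample estimation).** *Suppose Condition 2 and Assumption 1 hold. Fix $\varepsilon>0$ and $\delta\in(0,1)$. Write $r=R(\varepsilon)$, and suppose $M=M(r/(12\kappa))$ is finite. There is an estimator that, for every $\theta^\star\in\Theta$, given*
$$n\ge\frac{313}{r^2}\log\frac{2M^2}{\delta}$$
*i.i.d. samples from $\mathcal C_{\theta^\star}$, returns $\widehat f$ with $\|\widehat f-f^\star\|_{L_1(\mathcal D^\star)}<\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Write $k^\star=k_{\theta^\star}$ and $\gamma=r/(12\kappa)$.

**Step 1 (Candidates).** Fix a smallest $\gamma$-cover of each component class. Label each tuple in $\Theta$ by four balls containing its components, and keep one tuple for each label that occurs. This gives $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le M$.

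Let $\bar\theta=(f,s,\mathcal D,\mathcal Q)\in\mathcal N$ have the same label as $\theta^\star$, so that corresponding components are within $2\gamma$. Since $0\le s\le1$,
$$|k^\star-k_{\bar\theta}|\le|s^\star-s|\,\mathcal Q^\star(y-f^\star)+|\mathcal Q^\star(y-f^\star)-\mathcal Q^\star(y-f)|+|\mathcal Q^\star(y-f)-\mathcal Q(y-f)|.$$
By Assumption 1, the three terms have integrals against $dy\,d\mathcal D^\star$ at most $2\gamma B$, $2\gamma BL$, and $4\gamma$. Adding $d_{\rm TV}(\mathcal D^\star,\mathcal D)\le2\gamma$ gives
$$\Delta(\theta^\star,\bar\theta)\le2\gamma\kappa=r/6.\tag{3}$$

**Step 2 (A statistic for the discrepancy).** For any two tuples $\theta,\theta'$, let $g=\operatorname{sgn}(k_\theta-k_{\theta'})$, and choose $A$ with $\mathcal D(A)-\mathcal D'(A)=d_{\rm TV}(\mathcal D,\mathcal D')$. Define
$$w_{\theta,\theta'}(Z)=\mathbf 1_A(X)-\mathcal D'(A)+g(Z)-\int g(X,y)\,k_{\theta'}(X,y)\,dy.$$
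Its values lie in an interval of length $1+2+2=5$. By (1),
$$\mathbb E_{\theta^\star}w_{\theta,\theta'}=\mathcal D^\star(A)-\mathcal D'(A)+\iint g\,(k^\star-k_{\theta'})\,dy\,d\mathcal D^\star,\tag{4}$$
which is at most $\Delta(\theta^\star,\theta')$. For a lower bound, the choices of $g$ and $A$ and the triangle inequality give
$$\begin{aligned}
g\,(k^\star-k_{\theta'})&\ge|k_\theta-k_{\theta'}|-|k^\star-k_\theta|\ \ge\ |k^\star-k_{\theta'}|-2|k^\star-k_\theta|,\\
\mathcal D^\star(A)-\mathcal D'(A)&\ge d_{\rm TV}(\mathcal D,\mathcal D')-d_{\rm TV}(\mathcal D^\star,\mathcal D)\ \ge\ d_{\rm TV}(\mathcal D^\star,\mathcal D')-2d_{\rm TV}(\mathcal D^\star,\mathcal D).
\end{aligned}$$
Therefore
$$\Delta(\theta^\star,\theta')-2\Delta(\theta^\star,\theta)\ \le\ \mathbb E_{\theta^\star}w_{\theta,\theta'}\ \le\ \Delta(\theta^\star,\theta').\tag{5}$$

**Step 3 (Minimization).** Output the regressor of a tuple $\widehat\theta\in\mathcal N$ that minimizes
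$$\widehat\Delta(\theta')=\max_{\theta\in\mathcal N}\frac1n\sum_{i=1}^n w_{\theta,\theta'}(Z_i).$$
By Hoeffding's inequality and a union bound, all $|\mathcal N|^2$ averages are within $r/5$ of their means, except with probability at most $2M^2e^{-2nr^2/625}\le\delta$. Suppose they are. Use the upper bound in (5) for every $\theta$, and the lower bound for $\theta=\bar\theta$. Together with (3), these give
$$\Delta(\theta^\star,\theta')-\frac r3-\frac r5\ \le\ \widehat\Delta(\theta')\ \le\ \Delta(\theta^\star,\theta')+\frac r5\qquad\text{for all }\theta'\in\mathcal N.$$
Since $\widehat\Delta(\widehat\theta)\le\widehat\Delta(\bar\theta)$,
$$\Delta(\theta^\star,\widehat\theta)\le\frac r6+\frac r3+\frac{2r}5<r.$$
Condition 2, applied to $(\theta^\star,\widehat\theta)$, finishes the proof. ∎

**Remark 4.3 (Recovering the original statement).** Theorem 4.3 of [KLMZ26] also assumes $\mathbb E[s^\star(X,Y)]\ge\eta$ and $\varepsilon<\eta/2$ for some $\eta\in(0,1)$. It uses $O(r^{-2}\log(M(\eta r/C)/\delta))$ samples for a large constant $C$. Its regularity conditions include Assumption 1 with $B=\sigma^{-2}=O(1)$ and $L=O(1)$, where $\sigma$ is its smoothness parameter.

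For $C\ge12\kappa$ we have $M\le M(\eta r/C)$. If $M\ge2$, then $\log(2M^2/\delta)\le3\log(M/\delta)$. If $M=1$, then (3) shows that no samples are needed. Hence Theorem 4.2 implies the original theorem, and it uses neither hypothesis involving $\eta$.

## 5 Implications of the Proofs

### 5.1 The Covariate Law Need Not Be Learned

Learning a censored law in total variation entails learning its covariate marginal. Our estimator avoids this cost when the covariate law is not coupled to the other components.

**Corollary 5.1.** *Suppose $\Theta=\{(f,s,\mathcal D,\mathcal Q):(f,s,\mathcal Q)\in\Pi,\ \mathcal D\in\mathbb D\}$ for some set $\Pi$, as holds for every Cartesian-product class. Then Theorem 4.2 remains true with the factor $N_\gamma(\mathbb D,d_{\rm TV})$ deleted from $M(\gamma)$.*

*Proof.* For each $\mathcal D\in\mathbb D$, apply Theorem 4.2 to the subclass with covariate class $\{\mathcal D\}$, whose covering number is one. In Step 1, choose the same triples from $\Pi$ for every $\mathcal D$. In Step 2, take $A$ to be the empty set. The statistics then involve only the candidate kernels, so the same estimator serves every $\mathcal D$. ∎

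**Example 5.2.** We adapt the one-sided noise construction of [KLMZ26, Appendix C]. Take $\mathcal X=[0,1]$ and the product of the following classes:

- $\mathbb F=\{x\mapsto\beta x:\beta\in[0,1]\}$;
- any finite class $\mathbb S$ of selectors with values in $[1/2,1]$;
- the class $\mathbb D$ of all densities on $[0,1]$ bounded by $2$;
- $\mathbb Q=\{{\rm Unif}[0,1]\}$.

At each $x$, two kernels are supported on unit intervals whose symmetric difference has length $2|f(x)-f'(x)|$. Each kernel is at least $1/2$ on its interval, so Condition 2 holds with $R(\varepsilon)=\min\{\varepsilon,1/2\}$. Assumption 1 holds with $\mu$ uniform on $[0,1]\times[0,2]$, $B=4$, and $L=2$. For $\varepsilon\le1/2$, Corollary 5.1 shows that
$$n=O\!\left(\varepsilon^{-2}\log\frac{|\mathbb S|}{\varepsilon\delta}\right)$$
samples suffice.

The original bound is infinite here. Indeed, the densities $1+(-1)^{\lfloor2^jx\rfloor}$ for $j\ge1$ are at pairwise total variation distance $1/2$, so $\mathbb D$ has no finite cover of radius below $1/4$.

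### 5.2 Revisiting the Reduction to Density Estimation

The oracle-efficiency result of [KLMZ26] rests on their Proposition 4.5, which bounds the discrepancy by five times the distance between censored laws. We did not need this bound, but it follows at once. Setting $\theta^\star=\theta$ and then $\theta^\star=\theta'$ in (4) shows that $w_{\theta,\theta'}$ has mean $\Delta(\theta,\theta')$ under $\theta$ and mean zero under $\theta'$. Its values lie in an interval of length $5$, so
$$\Delta(\theta,\theta')=\mathbb E_\theta w_{\theta,\theta'}-\mathbb E_{\theta'}w_{\theta,\theta'}\le5\,d_{\rm TV}(\mathcal C_\theta,\mathcal C_{\theta'}).$$
Under Condition 2, any procedure that returns $\widehat\theta\in\Theta$ with $d_{\rm TV}(\mathcal C_{\theta^\star},\mathcal C_{\widehat\theta})<R(\varepsilon)/5$ therefore estimates $f^\star$ to within $\varepsilon$.
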